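\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}

\title{\textbf{A Sharp Lower Bound for Interpolating Linear Classifiers\\ with Independent Attributes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound from below the population risk of every linear classifier that fits noisy training data, when the two classes are translates of a distribution with $p$ independent components. If each of $n$ labels is flipped with probability $\eta$, then, as $\eta n$ and $p/(\eta n)$ grow, every such classifier errs on clean data with probability at least $\exp(-(1+o(1))\,p/(2\eta n))$. Nothing is assumed about the components beyond their independence, and nothing about the distance between the classes. The exponent is attained by Gaussian components, so no product distribution absorbs label noise more efficiently than the Gaussian. If the two classes may have different shapes, the constant $1/2$ fails, but the bound holds with a larger constant. If the components are only uncorrelated, there is no positive lower bound.
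\end{abstract}

\section{Introduction}

A linear classifier with many parameters can fit mislabeled examples and still predict accurately. Chatterji and Long \cite{CL21} gave a finite-sample account of this phenomenon. In their model, an example is a class mean $\pm\mu\in\R^p$ plus a rotation of a vector with independent sub-Gaussian components, and a fraction $\eta$ of the labels is corrupted. Their main condition is $p\ge C\max\{\|\mu\|^2n,\ n^2\log(n/\delta)\}$. Under it, with probability $1-\delta$, the maximum margin classifier has risk at most
\begin{equation}\label{e:CL}
\eta+\exp\left(-c\,\|\mu\|^4/p\right).
\end{equation}
Their explanation is that irrelevant attributes work as slack variables: they absorb the wrong labels and have little effect on a fresh example. They asked for lower bounds in terms of the parameters of the problem.

This explanation raises a question. How much label noise can $p$ independent attributes absorb? The model leaves their distribution open, and the Gaussian is not an obvious best choice. Rare binary attributes can serve as a lookup table for the mislabeled examples. Heavy-tailed attributes single out individual examples. Bounded attributes have weighted sums whose tails vanish altogether. One might hope that a well-chosen distribution, together with a better algorithm, would make interpolation far cheaper.

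We show that it cannot. For \emph{every} product distribution and every $\mu$, with high probability, \emph{every} linear classifier that fits the training data has clean error at least
\[
\exp\left(-(1+o(1))\,\frac{p}{2\eta n}\right).
\]
Theorem~\ref{t:main} gives the finite-sample statement. The components need not have moments, or be symmetric or identically distributed. When the classes are far apart, the exponent is attained by Gaussian components, and more generally by standardized sub-Gaussian ones. In that regime the maximum margin classifier achieves about a quarter of the optimal exponent when $\eta$ is small. Thus a factor of about four in the exponent is all that can be gained by changing both the algorithm and the distribution of the attributes.

For Gaussian data the lower bound is easy. The mislabeled examples, signed by their labels, have an average noise vector of length about $\sqrt{p/(\eta n)}$. The decision boundary must therefore pass within this distance of a class mean, and the Gaussian tail does the rest. For other distributions the last step fails, even if both tails are used and the summands are small. For instance, a Poisson variable with large mean $m$ leaves the interval $[1,em]$ with probability $e^{-(1+o(1))m}$. A Gaussian with the same variance leaves any interval of that length with probability at least $e^{-0.93m}$. So we cannot compare with the Gaussian one direction at a time.

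Our proof has two steps. First, we show that Chernoff's bound has the correct exponent for every small halfspace under every product distribution, after conditioning on one of a small number of nearly full boxes. This turns the optimization over classifiers into a sum of independent one-dimensional problems. Second, we show that each of these problems contributes, on average, no more than a Gaussian attribute would. The second step uses the fact that one weight vector must fit the wrong labels of both classes: skewness that helps with one class hurts with the other.

\subsection{Related Work}

The bound \eqref{e:CL} was refined by Wang and Thrampoulidis \cite{WT22} and, without label noise, by Cao, Gu and Belkin \cite{CGB21}. Karhadkar et al.\ \cite{KGM24} treated Gaussian noise with $p$ proportional to $n$. Hashimoto, Volgushev and Zwiernik \cite{HVZ25} weakened the moment assumptions. They also found that, with label noise and a strong signal, the risk bound for the maximum margin classifier is governed by $\eta n/p$ instead of $\|\mu\|$. Tsigler et al.\ \cite{TCFB25} found a similar saturation for least squares classifiers. These papers concern particular algorithms.

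The closest lower bound is that of Wen, Teng and Zhang \cite{WTZ23}. For spherical Gaussian classes and a fixed ratio $r=p/n$, they showed that the maximum margin classifier has clean error at least $\min\{\Phi(-2),\frac{\eta}{Cr}e^{-Cr/\eta}\}$ for an unspecified constant $C$. The averaging argument described above is theirs, and they point out that their lower bound is what requires Gaussian noise. Buna, Liu and Rebeschini \cite{BLR26} bounded from below the excess risk of all linear interpolators in Gaussian mixtures with general covariance, and Donhauser et al.\ \cite{DRSY22} gave a bound for all interpolators with Gaussian covariates. We are not aware of an earlier lower bound that covers the whole model of \cite{CL21}, with any constant in the exponent.

Section~\ref{s:related} discusses the origins of our tools.

\section{Definitions, Notation and Assumptions}\label{s:defs}

An example $(x,y)\in\R^p\times\{-1,1\}$ is produced in four steps, with independent random choices.
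\begin{enumerate}
\item A clean label $\ty$ is drawn uniformly from $\{-1,1\}$.
\item A vector $q$ is drawn from $\sfQ=\sfQ_1\times\cdots\times\sfQ_p$, where the $\sfQ_j$ are arbitrary distributions on $\R$.
\item For an arbitrary matrix $U\in\R^{p\times p}$ and an arbitrary $\mu\in\R^p$, we set $x=Uq+\ty\mu$.
\item The label $y$ is $-\ty$ with probability $\eta\in(0,1/2)$, and is $\ty$ otherwise.
\end{enumerate}
Random flips are a special case of the adversarial noise allowed in \cite{CL21}, so a lower bound here is also a lower bound there.

The training set $\cS$ consists of $n$ independent examples $(x_i,y_i)$, and $\cN=\{i:y_i\ne\ty_i\}$ indexes the mislabeled ones. A linear classifier is a function $f(x)=\sign(w\cdot x+w_0)$, where $\sign(0)=1$. It \emph{interpolates} $\cS$ if $y_i(w\cdot x_i+w_0)>0$ for all $i$. Its \emph{clean error} is $\err(f)=\Pr[f(x)\ne\ty]$, so its risk is
\begin{equation}\label{e:risk}
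\Pr[f(x)\ne y]=\eta+(1-2\eta)\,\err(f).
\end{equation}
We write $\err(w)$ when $w_0=0$. The maximum margin classifier $\hat w$ minimizes $\|w\|$ subject to $y_i(w\cdot x_i)\ge1$ for all $i$. Logarithms are natural, and $\psi^*(x)=\sup_\lambda[\lambda x-\psi(\lambda)]$ is the Legendre transform of $\psi$.

\begin{example}[Sub-Gaussian model]
In \cite{CL21}, $U$ is orthogonal, the $\sfQ_j$ are centered with sub-Gaussian norm at most $1$, and $\E\|q\|^2$ is of order $p$. This includes Gaussian classes with a common well-conditioned covariance, and the noisy rare-weak model.
\end{example}

\begin{example}[Sparse or heavy-tailed attributes]
The $\sfQ_j$ may be Bernoulli with parameters depending on $n$ and $p$, or Cauchy, or spread over many orders of magnitude. Each may be of a different type.
\end{example}

\section{Main Result and Its Consequences}

\begin{theorem}\label{t:main}
For every $\xi>0$ there is a $c>0$, depending only on $\xi$, with the following property. In the model of Section~\ref{s:defs}, with probability at least $1-3e^{-c\eta n}$, every linear classifier $f$ that interpolates $\cS$ satisfies
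\[
\err(f)\ \ge\ c\,\exp\left(-(1+\xi)\,\frac{p}{2\eta n}\right).
\]
\end{theorem}

The bound holds for all interpolators at once, so it applies even to an algorithm that knows $\sfQ$, $U$, $\mu$ and $\cN$. In particular, if $\eta n\to\infty$, the clean error of a linear interpolator can vanish only if $p/(\eta n)\to\infty$. For constant $\eta$, it can be exponentially small in $n$ only if $p=\Omega(n^2)$.

The next result shows that the constant $1/2$ is exact, and locates the maximum margin classifier relative to it.

\begin{theorem}\label{t:upper}
Let $U$ be orthogonal, and let each $\sfQ_j$ have mean $0$, variance $1$ and sub-Gaussian norm bounded by a fixed constant. Suppose that $\eta$ stays bounded away from $1/2$, and that $\eta n$, $p/n$ and $\eta n\|\mu\|^2/p$ all tend to infinity. Then, with probability tending to one,
\[
\inf_{f\text{ interpolates }\cS}\log\err(f)=-(1+o(1))\,\frac{p}{2\eta n}
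\]
and
\[
\log\err(\hat w)\le-(1+o(1))\,\frac{(1-2\eta)^2}{4(1-\eta)}\cdot\frac{p}{2\eta n}.
\]
The second relation is an equality when $\sfQ$ is Gaussian.
\end{theorem}

Theorem~\ref{t:main} also limits how far the condition $p\ge Cn\|\mu\|^2$ behind \eqref{e:CL} can be relaxed, for each individual $\sfQ$. Taking $\xi=1$ and using \eqref{e:risk} gives the following.

\begin{corollary}
For every $c_0>0$ there are $c,C>0$ such that, if $\eta\le1/4$ and $\eta n\le p\le\sqrt{\eta n}\,\|\mu\|^2/C$, then with probability at least $1-3e^{-c\eta n}$ no linear interpolator has risk at most $\eta+\exp(-c_0\|\mu\|^4/p)$.
\end{corollary}

With a larger constant, the bound extends to classes of different shapes and to any method of choosing the wrong labels. This covers every naive Bayes model with balanced classes. One example is the Boolean rare-weak model of \cite{HL12,CL21}, whose classes are mirror images of each other.

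\begin{theorem}\label{t:general}
There is an absolute constant $C$ with the following property. Let $\ty$ be uniform, and let each of the two class-conditional distributions be an affine image of some product distribution on $\R^p$. With probability at least $1-2e^{-\eta n/2}$ over the clean sample, for every way of flipping at least $\eta n$ labels, every linear interpolator satisfies
\[
\err(f)\ \ge\ \eta^C\exp\left(-\frac{3.4\,p}{\eta n}\right).
\]
If the class-conditional distributions are themselves product distributions, then for each $1\le d\le p$, with the same probability, every such interpolator with at most $d$ nonzero weights satisfies
\[
\err(f)\ \ge\ \eta^C\left(\frac{d}{ep}\right)^{Cd/(\eta n)}.
\]
\end{theorem}

The linear program that maximizes the $\ell_1$-margin has an optimal solution with at most $n$ nonzero weights. For constant $\eta$, the clean error of that solution therefore decays at best polynomially in $p/n$, whatever the distributions of the attributes are.

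Two examples show what the assumptions of Theorem~\ref{t:main} are for. In \cite{CL21}, the classes are given the same shape for convenience. Here that assumption determines the constant.

\begin{example}[Different shapes]\label{ex:shapes}
Let $x=\ty\,(1,V_1^L,\dots,V_{p-1}^L)$, where the $V_j$ are independent and uniform on $[0,1]$, and $L\ge p\log p$. Flip the labels at random, and let $\eta n\to\infty$ and $p\ge n^2$. Put $m_j=\max_{i\in\cN}V_{ij}$ and $w=(-p,m_1^{-L},\dots,m_{p-1}^{-L})$. Then $w$ fits every mislabeled example. It errs on a clean example only if $V_j\le p^{1/L}m_j$ for all $j$, so $\err(w)\le e\prod_jm_j$. Given $\cN$, the variables $-\log m_j$ are independent exponentials with mean $1/|\cN|$. Hence, with probability tending to one,
\[
\err(w)\le\exp\left(-(1-o(1))\,\frac{p}{\eta n}\right).
\]
This is $o(1/n)$, so with probability tending to one $w$ fits the clean training examples as well. The exponent is twice what Theorem~\ref{t:main} allows.
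\end{example}

\begin{example}[Uncorrelated attributes]
Let $p=2d+1$, $U=I$ and $\mu=e_1$. Group the other coordinates into $d$ planes, and let $q$ be a uniform unit vector in a uniformly chosen plane. Its components are bounded, centered and uncorrelated. With probability at least $1-n^2/d$, the training examples use distinct planes. In that case $w=(1-\gamma)e_1+\sum_{i\in\cN}y_iq_i$ interpolates $\cS$ for every $\gamma\in(0,1)$, and $\err(w)\to0$ as $\gamma\to0$.
\end{example}

\section{Proof of Theorem~\ref{t:main}}

An interpolator places the noise vectors of the mislabeled examples in two halfspaces with opposite normals, one for each class. The theorem follows from a statement about such pairs of halfspaces.

\begin{lemma}\label{l:two}
For every $\theta>1/4$ there are $c,C>0$ with the following property. Let $h\ge C$ and $p\ge Ch$, and let $q_1,\dots,q_h,q'_1,\dots,q'_h$ be independent draws from a product distribution $\sfQ$ on $\R^p$. With probability at least $1-e^{-cp}$, all $w\in\R^p$ and $a,b\in\R$ such that
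\[
w\cdot q_i>b\quad\text{and}\quad w\cdot q_i'<a\qquad\text{for all }i\le h
\]
satisfy $\max\{\sfQ(w\cdot q>b),\ \sfQ(w\cdot q<a)\}\ge e^{-\theta p/h}$.
\end{lemma}

Adding dummy coordinates only enlarges the set of available halfspaces. We may therefore apply the lemma with $p$ replaced throughout by any larger integer.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Choose $\theta>1/4$ and $\tau\in(0,1)$ with $4\theta/(1-\tau)=1+\xi$, and put $h=\lceil(1-\tau)\eta n/2\rceil$. Let $C$ be the constant of Lemma~\ref{l:two}, rounded up to an integer. If $h<C$, the theorem is vacuous for small enough $c$, so assume $h\ge C$.

By the binomial Chernoff bound, each class has at least $h$ mislabeled examples, except with probability $2e^{-\tau^2\eta n/4}$. Condition on the clean and noisy labels. Let $q_1,\dots,q_h$ be the latent vectors of $h$ mislabeled examples with $\ty=-1$, and let $q_1',\dots,q_h'$ be those of $h$ mislabeled examples with $\ty=1$. These are independent draws from $\sfQ$.

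Let $f(x)=\sign(w\cdot x+w_0)$ interpolate $\cS$, and put $v=U^\top w$, $b=w\cdot\mu-w_0$ and $a=-w\cdot\mu-w_0$. Then $v\cdot q_i>b$ and $v\cdot q_i'<a$ for all $i\le h$, and
\[
\err(f)\ge\tfrac12\sfQ(v\cdot q>b)+\tfrac12\sfQ(v\cdot q<a).
\]
Apply Lemma~\ref{l:two} in dimension $p+Ch$. Except with probability exponentially small in $h$, it gives $\err(f)\ge\frac12e^{-\theta C}e^{-\theta p/h}$ for all such $f$. Finally, $\theta/h\le(1+\xi)/(2\eta n)$.
\end{proof}

To prove Lemma~\ref{l:two} we need two auxiliary results. The first is a converse to Chernoff's bound. Call a product distribution \emph{smooth} if each marginal has a bounded, everywhere positive density. A \emph{box} is a product of compact intervals.

\begin{lemma}\label{l:boxes}
For every $\alpha\in(0,1)$ there is a $D_0$ such that the following holds for all $D\ge D_0$, all $p>16/\alpha^2$ and all smooth product distributions $\sfQ$ on $\R^p$. There is a family $\cB$ of at most $e^{p/D}$ boxes, each of measure at least $1-e^{-\alpha^2D/64}$, with this property. If $w$ has no zero coordinate and
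\[
\sfQ(w\cdot q>b)<e^{-(1+3\alpha)D},
\]
then there are $B\in\cB$ and $\lambda>0$ such that
\[
\E\left[e^{\lambda(w\cdot q-b)}\,\mathbf 1_B(q)\right]\le e^{-D}.
\]
\end{lemma}

\begin{proof}
Put $R=e^{\alpha^2D/8}$ and $\beta=R^{-1/4}$. Throughout, $D$ is large in terms of $\alpha$; in particular, $\log R\ge2$.

\medskip\noindent\textbf{The family.}
Take nonnegative integers $n_1,\dots,n_p$ with $\sum_jn_j\le\beta p$. Let $B_j$ be the interval that remains when mass $(n_j+1)\beta/p$ is removed from each tail of $\sfQ_j$. Let $\cB$ consist of all the boxes $\prod_jB_j$ obtained in this way. Each omits mass at most $2(\beta^2+\beta)\le e^{-\alpha^2D/64}$. Their number is at most
\[
\sum_{n_1,\dots,n_p\ge0}\beta^{\sum_jn_j-\beta p}=\beta^{-\beta p}(1-\beta)^{-p}\le e^{p/D}.
\]

\medskip\noindent\textbf{A capped change of measure.}
Fix $w$ and $b$ as in the statement. For $\lambda\ge0$ define
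\[
g_j(u)=\min\{R,\ e^{\lambda w_ju-z_j}\},
\]
where $z_j=z_j(\lambda)$ is the unique number for which $g_j$ has mean $1$ under $\sfQ_j$. That mean is jointly continuous in $(\lambda,z_j)$ and monotone in $z_j$, so $z_j$ is continuous in $\lambda$. Hence $K(\lambda)=\sum_j\E[g_j\log g_j]$ is continuous, with $K(0)=0$.

For each $\epsilon\in(0,1)$, the set $\{\epsilon<g_j<R\}$ is an interval whose length tends to $0$ as $\lambda\to\infty$. Since $\sfQ_j$ has a bounded density, $\E[g_j\log(R/g_j)]\to0$. Thus $K(\lambda)\to p\log R>2D$, and we may fix $\lambda>0$ with
\[
K(\lambda)=(1+\alpha)D.
\]

Let $\ell(q)=\sum_j\log g_j(q_j)$, and let $\sfQ'$ be the product distribution with density $e^\ell$ with respect to $\sfQ$. Under $\sfQ'$, the mean of $\ell$ is $(1+\alpha)D$. Put $H(g)=g\log g-g+1\ge0$, so that $\sum_j\E H(g_j)=K(\lambda)\le2D$. By Lemma~\ref{l:var} in Appendix~\ref{a:elem}, the variance of $\ell$ under $\sfQ'$ is at most
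\[
\sum_j\E[g_j\log^2g_j]\le(2+\log R)\,2D\le\alpha^2D^2/2.
\]
Chebyshev's inequality gives $\sfQ'(D<\ell<(1+2\alpha)D)\ge1/2$. Therefore
\[
\sfQ(\ell>D)\ge\tfrac12e^{-(1+2\alpha)D}>\sfQ(w\cdot q>b).
\]
So there is a point $q$ with $\ell(q)>D$ and $w\cdot q\le b$. Writing $z=\sum_jz_j$, we have $\ell(q)\le\lambda w\cdot q-z$, and hence
\begin{equation}\label{e:threshold}
\lambda b-z>D.
\end{equation}

\medskip\noindent\textbf{Choosing the box.}
Let $E_j$ be the half-line on which $g_j=R$. Since $H\ge0$ and $H(R)\ge R$,
\[
\sum_j\sfQ_j(E_j)\le2D/R\le\beta^2.
\]
The integers $n_j=\lfloor p\,\sfQ_j(E_j)/\beta\rfloor$ therefore define a box $B\in\cB$, and each $B_j$ is disjoint from $E_j$. On $B$ we have $\lambda w\cdot q-z=\ell(q)$, so $\E[e^{\lambda w\cdot q-z}\mathbf 1_B(q)]\le1$. Together with \eqref{e:threshold}, this proves the lemma.
\end{proof}

The second auxiliary result bounds the contribution of a single attribute. It is the source of the sharp constant, and it rests on the following inequality, which is proved in Appendix~\ref{a:elem}.

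\begin{lemma}\label{l:phi}
Let $s,t>0$ with $s+t=1$, and let $\phi(u)=se^{u/s}+te^{-u/t}-1$. There are $\rho_+,\rho_->0$ with $1/\rho_++1/\rho_-=1$ such that $\phi(u)\ge\rho_+u^2$ for $u\ge0$ and $\phi(u)\ge\rho_-u^2$ for $u\le0$.
\end{lemma}

\begin{lemma}\label{l:coord}
Let $X$ be a bounded, nonconstant random variable, and let $\psi(\lambda)=\log\E e^{\lambda X}$. Let $\bar X$ and $\bar X'$ be independent, each an average of $m$ independent copies of $X$.
\begin{enumerate}
\item[(a)] For all $u\ge0$, $\Pr[m\psi^*(\bar X)>u]\le2e^{-u}$.
\item[(b)] Let $s+t=1$ with $s,t\ge1/M$, and let $m\ge9M^2$. Define
\[
\Psi(w)=s\,\psi(w/s)+t\,\psi(-w/t),\qquad Y=m\,\Psi^*(\bar X-\bar X').
\]
Then $Y\ge0$, $\Pr[Y>u]\le4e^{-u}$ for all $u\ge0$, and
\[
\E Y\le\tfrac14e^{2M/\sqrt m}+4m^{-1/4}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each $\lambda$, the event $m(\lambda\bar X-\psi(\lambda))>u$ has probability at most $e^{-u}$, by Markov's inequality. For $\lambda>0$ these events say that $\bar X$ lies in an upper half-line. They are nested, so their union also has probability at most $e^{-u}$. The same holds for $\lambda<0$.

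(b) Since $\Psi(0)=0$, we have $Y\ge0$. Also $\Psi^*(\bar X-\bar X')\le s\psi^*(\bar X)+t\psi^*(\bar X')$. So the tail bound follows from (a), and it implies $\E Y^2\le8$.

Shifting or scaling $X$ does not change $Y$, so assume that $X$ has mean $0$ and variance $1$. Then $\psi\ge0$. With $\pi=\E[X^2\mathbf 1_{X>0}]$, put
\[
A_+=\pi\rho_++(1-\pi)\rho_-,\qquad A_-=\pi\rho_-+(1-\pi)\rho_+.
\]
Convexity of $1/x$ gives $1/A_++1/A_-\le1$; in particular, $A_\pm\ge1$. For $w\ge0$, Lemma~\ref{l:phi} gives
\begin{equation}\label{e:Psi}
A_+w^2\le\E\phi(wX)=s\big(e^{\psi(w/s)}-1\big)+t\big(e^{\psi(-w/t)}-1\big)\le\Psi(w)\,e^{M\Psi(w)}.
\end{equation}
The last step uses $e^y-1\le ye^y$, and the fact that both values of $\psi$ lie in $[0,M\Psi(w)]$.

Let $\tau=m^{-1/4}$, so that $e^{2M\tau^2}\le e^{2/3}<2$, and let $0<x\le\tau$. Only those $w>0$ with $\Psi(w)<wx$ make a positive contribution to $\Psi^*(x)$. The point $w=2x$ is not one of them, since \eqref{e:Psi} would then give $4x^2<4x^2$. As $\Psi(w)/w$ is nondecreasing, every such $w$ is less than $2x$, and so has $\Psi(w)<2\tau^2$. By \eqref{e:Psi}, it satisfies $\Psi(w)\ge e^{-2M\tau^2}A_+w^2$. Consequently
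\[
\Psi^*(x)\le e^{2M\tau^2}\frac{x^2}{4A_+}\qquad\text{for }0\le x\le\tau.
\]
The same argument applies to $-\tau\le x\le0$, with $A_-$ in place of $A_+$.

The variable $\Delta=\bar X-\bar X'$ is symmetric, with variance $2/m$. Hence
\[
\E\big[Y\mathbf 1_{|\Delta|\le\tau}\big]\le\frac{e^{2M\tau^2}}4\left(\frac1{A_+}+\frac1{A_-}\right)\le\frac{e^{2M\tau^2}}4.
\]
Finally, $\Pr[|\Delta|>\tau]\le2/\sqrt m$, so the Cauchy--Schwarz inequality gives $\E[Y\mathbf 1_{|\Delta|>\tau}]\le4m^{-1/4}$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:two}}\label{s:two}

Call $(w,a,b)$ a \emph{witness} if it satisfies the inequalities on the sample and both halfspaces have measure less than $e^{-\theta p/h}$. We must bound the probability that a witness exists.

\medskip\noindent\textbf{Reduction to smooth distributions.}
Given a witness, increase $b$ and decrease $a$ slightly. The inequalities on the sample remain strict, and now the \emph{closed} halfspaces have measure less than $e^{-\theta p/h}$. Add $\epsilon$ times an independent standard Gaussian vector to each sample point, and convolve $\sfQ$ accordingly. As $\epsilon\to0$, the upper limit of the measure of a closed set is at most its measure under $\sfQ$. So the triple remains a witness for all small $\epsilon$. By Fatou's lemma, it suffices to prove the lemma for smooth $\sfQ$, with constants that do not depend on $\sfQ$.

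A witness has $w\ne0$, and for smooth $\sfQ$ the measure of a halfspace is continuous in $w\ne0$. So we may also assume that $w$ has no zero coordinate.

\medskip\noindent\textbf{A good event.}
Let $\alpha=1/M$, where the integer $M\ge2$ is so large that
\[
D:=\frac{1/4+3\alpha}{(1-\alpha)^2}\cdot\frac ph\qquad\text{satisfies}\qquad(1+3\alpha)D\le\theta p/h.
\]
We have $D\ge p/(4h)$, so Lemma~\ref{l:boxes} applies when $C$ is large. Let $\cB_2$ be the family of intersections of two boxes from $\cB$. It has at most $e^{2p/D}\le e^{8h}$ members. Each is a box of measure at least $1-2e^{-\alpha^2D/64}\ge1/2$.

Fix $B\in\cB_2$, and let $T=\{i:q_i\in B\text{ and }q_i'\in B\}$. Then
\[
\Pr\big[|T|<(1-\alpha)h\big]\le2^h\big(4e^{-\alpha^2D/64}\big)^{\alpha h}\le8^he^{-\alpha^3p/256}.
\]
Let $\sfQ_B$ be $\sfQ$ conditioned on $B$. It is a product distribution with bounded, nonconstant marginals. Let $\psi_j$ be the logarithmic moment generating function of its $j$th marginal, and put $\psi_B(w)=\sum_j\psi_j(w_j)$. Given $T$, the vectors $q_i$ and $q_i'$ with $i\in T$ are independent draws from $\sfQ_B$. Let $\bar q$ and $\bar q'$ be their respective averages.

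For $s\in\{1/M,\dots,(M-1)/M\}$ and $t=1-s$, define
\[
Z_{B,s}=|T|\,\sup_{w\in\R^p}\big[w\cdot(\bar q-\bar q')-s\,\psi_B(w/s)-t\,\psi_B(-w/t)\big].
\]
The supremum separates over the coordinates. Given $T$, therefore, $Z_{B,s}$ is a sum of $p$ independent variables of the form considered in Lemma~\ref{l:coord}(b). If $|T|\ge(1-\alpha)h$ and $C$ is large, each of them has mean at most $1/4+\alpha$. Bernstein's inequality (Theorem~\ref{t:bernstein}) then shows that $Z_{B,s}>(1/4+2\alpha)p$ has conditional probability at most $e^{-c_1\alpha^2p}$.

By a union bound, the inequalities
\begin{equation}\label{e:good}
|T|\ge(1-\alpha)h\qquad\text{and}\qquad Z_{B,s}\le(1/4+2\alpha)p
\end{equation}
hold for all $B$ and $s$, except with probability
\[
e^{8h}\big(8^he^{-\alpha^3p/256}+Me^{-c_1\alpha^2p}\big).
\]
Since $p\ge Ch$, this is at most $e^{-cp}$ for large $C$ and small $c$.

\medskip\noindent\textbf{On the good event there is no witness.}
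Suppose that $(w,a,b)$ is one. Apply Lemma~\ref{l:boxes} to $(w,b)$ and to $(-w,-a)$. This gives $\lambda_+,\lambda_->0$ and two boxes, whose intersection we call $B$. Since $\sfQ(B)\ge1/2$,
\[
\lambda_+b-\psi_B(\lambda_+w)\ge D-1,\qquad-\lambda_-a-\psi_B(-\lambda_-w)\ge D-1.
\]
Multiplying $(w,a,b)$ by a positive number and dividing $\lambda_\pm$ by the same number, we may assume that $1/\lambda_++1/\lambda_-=1-\alpha$. Let $s$ be $1/\lambda_+$ rounded up to a multiple of $1/M$, and let $t=1-s$. Then $s$ is one of the values considered above, $s\ge1/\lambda_+$ and $t\ge1/\lambda_-$.

The function $s\mapsto s\,\psi_B(w/s)$ is nonincreasing, because $\psi_B$ is convex and vanishes at $0$. The same is true with $-w$ in place of $w$. Hence
\[
b-s\,\psi_B(w/s)\ge\frac{D-1}{\lambda_+},\qquad-a-t\,\psi_B(-w/t)\ge\frac{D-1}{\lambda_-}.
\]
Adding these and using $w\cdot(\bar q-\bar q')>b-a$, we obtain
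\[
Z_{B,s}\ge(1-\alpha)^2h(D-1)\ge(1/4+3\alpha)p-h.
\]
For $C>1/\alpha$ this contradicts \eqref{e:good}. \qed

\section{Proofs of Theorems~\ref{t:upper} and~\ref{t:general}}

\subsection{Proof of Theorem~\ref{t:upper}}

The lower bound on the infimum is Theorem~\ref{t:main}. The upper bounds use familiar methods: we construct an explicit interpolator and compare $\hat w$ with it, as in \cite{KGM24}. The estimates below hold with probability tending to one.

By rotating, assume that $U=I$. Condition on the clean and noisy labels, and let $k=|\cN|=(1+o(1))\eta n$. Let $\Xi$ be the $n\times p$ matrix with rows $\ty_iq_i$, so that $\ty_i(w\cdot x_i)=w\cdot\mu+(\Xi w)_i$. Let $A$ be $\Xi$ with the extra row $\sqrt p\,\mu/\|\mu\|$. Theorem~\ref{t:matrix} and the identity $\E\|\Xi\mu\|^2=n\|\mu\|^2$ give $\|AA^\top/p-I\|=o(1)$.

Suppose that $m>0$ and $r\in\R^n$ depend only on the labels, with $m=\Theta(1)$ and $\|r\|^2=\Theta(k)$. Let $u$ be the least-norm solution of $\Xi u=r$ and $u\cdot\mu=m$, and let $v=\Xi^\top r/p$. The system for $u$ is $Au=(r,\,m\sqrt p/\|\mu\|)$, and the last entry on the right is $o(\sqrt k)$. Therefore
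\[
\|v\|^2=(1+o(1))\|r\|^2/p,\qquad\|u-v\|=o(\|v\|).
\]

We claim that any $w$ with $\|w-v\|=o(\|v\|)$ and $w\cdot\mu=m+o(1)$ satisfies
\begin{equation}\label{e:exponent}
\log\err(w)\le-(1+o(1))\,\frac{m^2p}{2\|r\|^2}.
\end{equation}
For Gaussian $\sfQ$ this holds with equality, since $\err(w)=\Phi(-w\cdot\mu/\|w\|)$.

In general, put $\lambda=mp/\|r\|^2$ and $J=\{j:\lambda|w_j|>k^{-1/4}\}$. Then $|J|\le\sqrt k\,\lambda^2\|w\|^2=O(p/\sqrt k)$. Also $\E\sum_jv_j^4=O(k^2/p^3)$, so Markov's inequality gives $\sum_jv_j^4\le k^{9/4}/p^3$. By the Cauchy--Schwarz inequality, $\sum_{j\in J}v_j^2=O(k^{7/8}/p)$. It follows that $\sum_{j\in J}w_j^2=o(\|w\|^2)$.

The logarithmic moment generating function of $\sfQ_j$ at $z$ is $O(z^2)$ for all $z$, and is $(1/2+o(1))z^2$ for $|z|\le k^{-1/4}$, uniformly in $j$. Thus
\[
\log\E e^{\pm\lambda w\cdot q}\le(1/2+o(1))\lambda^2\|w\|^2=(1/2+o(1))\lambda m,
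\]
and Chernoff's bound gives \eqref{e:exponent}.

\medskip\noindent\textbf{The best interpolator.}
Take $m=1$, $r_i=-(1+1/k)$ for $i\in\cN$, and $r_i=0$ otherwise. Then $u$ interpolates $\cS$ and $\|r\|^2=(1+o(1))k$. So \eqref{e:exponent} gives the first claim.

\medskip\noindent\textbf{The maximum margin classifier.}
Put $\sigma_i=y_i\ty_i$, $m=1-2k/n$ and $r_i=\sigma_i-m$. Then
\[
\sum_ir_i=0,\qquad\sum_i\sigma_ir_i=\|r\|^2=4k(1-k/n).
\]
We have $y_i(u\cdot x_i)=1$ for all $i$, so $\|\hat w\|\le\|u\|=(1+o(1))\|v\|$. Multiply the $i$th constraint on $\hat w$ by $\sigma_ir_i\ge0$ and sum over $i$. This gives $\hat w\cdot v\ge\|r\|^2/p$. The two estimates together imply $\|\hat w-v\|=o(\|v\|)$, and hence $\|\Xi(\hat w-u)\|=o(\sqrt k)$.

The constraints on $\hat w$ can be written as $\sigma_i[\hat w\cdot\mu-m+(\Xi(\hat w-u))_i]\ge0$. Averaging them over $\cN$, and separately over its complement, gives $\hat w\cdot\mu=m+o(1)$. Now \eqref{e:exponent} gives the second claim. \qed

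\subsection{Proof of Theorem~\ref{t:general}}

We use a version of Lemma~\ref{l:two} for a single halfspace.

\begin{lemma}\label{l:one}
For every $\theta>1+\log2$ there are $c,C>0$ with the following property. Let $h\ge1$ and $p\ge Ch$, and let $q_1,\dots,q_h$ be independent draws from a product distribution on $\R^p$. With probability at least $1-e^{-cp}$, every open halfspace containing all of them has measure at least $e^{-\theta p/h}$.
\end{lemma}

\begin{proof}
Reduce to smooth $\sfQ$, and to normals without zero coordinates, as in Section~\ref{s:two}. Choose $\alpha$ so small that
\[
D:=\frac{1+\log2+2\alpha}{1-\alpha}\cdot\frac ph\qquad\text{satisfies}\qquad(1+3\alpha)D\le\theta p/h.
\]
For $B\in\cB$, let $T=\{i:q_i\in B\}$, let $\bar q$ be the average of the $q_i$ with $i\in T$, and put $Z_B=|T|\sum_j\psi_j^*(\bar q_j)$. Given $T$, this is a sum of $p$ independent terms with the tail bound of Lemma~\ref{l:coord}(a). Each has mean at most $\int_0^\infty\min\{1,2e^{-u}\}\,du=1+\log2$. The same union bound as before shows that, with probability at least $1-e^{-cp}$, all $B\in\cB$ satisfy
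\[
|T|\ge(1-\alpha)h\qquad\text{and}\qquad Z_B\le(1+\log2+\alpha)p.
\]
Suppose that $\{w\cdot q>b\}$ contains the sample and has measure less than $e^{-\theta p/h}$. Lemma~\ref{l:boxes} then gives $B$ and $\lambda$ with
\[
Z_B\ge|T|\,(\lambda b-\psi_B(\lambda w))\ge(1-\alpha)h(D-1)\ge(1+\log2+2\alpha)p-h.
\]
For $C>1/\alpha$ this is a contradiction.
\end{proof}

To prove the theorem, let $h=\lceil\eta n/2\rceil$ and condition on the clean labels. Each class contains at most $\binom nh\le(2e/\eta)^h$ sets of $h$ training examples. Apply Lemma~\ref{l:one} to the latent vectors of each such set, with $\theta=1.7$ and in dimension
\[
p'=p+\lceil C'h\log(1/\eta)\rceil.
\]
For a large enough absolute constant $C'$, the total failure probability is at most $2e^{-h}$.

However the labels are flipped, one class has at least $h$ mislabeled examples. An interpolator places them in an open halfspace on which it predicts the other class. Hence $\err(f)\ge\frac12e^{-1.7p'/h}$, which gives the first bound because $\eta<1/2$.

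For the second bound, also take a union over the $\binom pd\le(ep/d)^d$ sets of $d$ coordinates. Apply the lemma to the marginal on each set, in dimension $p'=\lceil C'(d\log(ep/d)+h\log(1/\eta))\rceil$. \qed

\section{Additional Related Work}\label{s:related}

Lemma~\ref{l:boxes} builds on Cram\'er's change of measure, and Lemma~\ref{l:coord}(a) is a standard form of Chernoff's bound; see \cite{DZ98} for both. The idea that a single truncation makes the exponential bound informative for arbitrary summands is due to Hahn and Klass \cite{HK97}, who treated identically distributed summands. Our application needs non-identical summands, the exact exponent, and a family of truncations small enough for a union bound.

For Gaussian points, the constant $1/2$ is related to Gardner's capacity calculation for strongly biased patterns \cite{G88}, and to the face counts of randomly projected polytopes obtained by Donoho and Tanner \cite{DT09}. Montanari et al.\ \cite{MRSS23} proved that, in proportional asymptotics, the maximum margin classifier behaves on suitably regular independent features as it does on Gaussian ones. Theorem~\ref{t:main} is an extremal statement, and it also covers distributions that do not behave like the Gaussian.

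In regression, Muthukumar et al.\ \cite{MVSS20} gave a lower bound for all linear interpolators, and Chatterji and Long \cite{CL22} showed that sparse interpolators can be exponentially worse than dense ones. The second part of Theorem~\ref{t:general} is an analogue of the latter result for classification.

\section{Discussion}

When the classes are translates of a product distribution, $p$ attributes let a linear classifier fit $\eta n$ wrong labels with an error exponent of at most about $p/(2\eta n)$. Gaussian attributes achieve this value.

Like \eqref{e:CL}, our bounds measure the risk relative to $\eta$. If the classes overlap substantially, or if $\mu$ is hard to estimate, other sources of error dominate, and Theorem~\ref{t:main} need not be tight. The optimal interpolator in Theorem~\ref{t:upper} uses knowledge of $\mu$ and $\cN$; its purpose is to show that the lower bound is exact. We have not tried to optimize the dependence of $c$ on $\xi$.

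For classes of different shapes and random flips, Example~\ref{ex:shapes} and Theorem~\ref{t:general} place the best constant in the exponent between $1$ and $3.4$. We do not know its value. It would also be interesting to know which forms of weak dependence preserve the constant $1/2$.

\appendix

\section{Concentration Inequalities}

The following are special cases of Theorems~2.8.1 and~4.6.1 of \cite{V18}.

\begin{theorem}[Bernstein's inequality]\label{t:bernstein}
There is an absolute constant $c_1>0$ such that, if $Y_1,\dots,Y_p$ are independent and nonnegative with $\Pr[Y_j>u]\le4e^{-u}$ for all $u\ge0$, then for all $\alpha\in(0,1]$,
\[
\Pr\Big[\sum_j(Y_j-\E Y_j)>\alpha p\Big]\le e^{-c_1\alpha^2p}.
\]
\end{theorem}

\begin{theorem}\label{t:matrix}
Let $\Xi$ be an $n\times p$ matrix, with $n\le p$, whose entries are independent with mean $0$, variance $1$ and sub-Gaussian norm at most $K$. With probability at least $1-2e^{-n}$, we have $\|\Xi\Xi^\top/p-I\|\le CK^2\sqrt{n/p}$, where $C$ is an absolute constant.
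\end{theorem}

\section{Two Elementary Inequalities}\label{a:elem}

The first inequality is of a standard type.

\begin{lemma}\label{l:var}
If $R\ge1$ and $0<g\le R$, then $g\log^2g\le(2+\log R)(g\log g-g+1)$.
\end{lemma}

\begin{proof}
Write $g=e^z$ and $H=ze^z-e^z+1\ge0$. The function $2H-z^2e^z$ vanishes at $z=0$ and has derivative $-z^2e^z$, so it is nonnegative for $z\le0$. The function $(2+z)H-z^2e^z$ vanishes at $z=0$ and has derivative $H$, so it is nonnegative for $z\ge0$. Since $z\le\log R$ and $\log R\ge0$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:phi}]
Exchanging $s$ with $t$ and $u$ with $-u$ if necessary, assume that $s\le t$. Take
\[
\rho_+=\frac1{2st},\qquad\rho_-=\frac1{s^2+t^2},
\]
so that $1/\rho_++1/\rho_-=(s+t)^2=1$.

\medskip\noindent\textbf{Case 1 ($u\ge0$).}
We have $\phi(0)=\phi'(0)=0$ and
\[
\phi''(u)\ge\frac{1+u/s}s+\frac{1-u/t}t\ge\frac1{st},
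\]
which gives the claim.

\medskip\noindent\textbf{Case 2 ($u<0$).}
Put $v=-u/t>0$, $r=t/s\ge1$ and $G=(1+r^2)/2$. Then $\phi(u)/u^2=F(r)/(2t)$, where
\[
F(r)=\frac2{v^2}\int_0^v(e^z-e^{-rz})\,dz.
\]
The claim is therefore equivalent to $F(r)\ge2+(r-1)/G$. For fixed $v$, the left side increases with $r$, and the right side decreases for $r\ge3$. So we may assume that $1\le r\le3$.

We have $F(1)=4(\cosh v-1)/v^2\ge2+v^2/6$. Jensen's inequality gives
\[
F'(r)=\frac2{v^2}\int_0^vze^{-rz}\,dz\ge e^{-2rv/3},
\]
and a second application gives $F(r)-F(1)\ge(r-1)e^{-(r+1)v/3}$. Use the tangent bound $e^{-y}\ge(1+\log G-y)/G$, and then minimize over $v$:
\[
F(r)-2-\frac{r-1}G\ \ge\ \frac{v^2}6-\frac{(r^2-1)v}{3G}+\frac{(r-1)\log G}G\ \ge\ \frac{r-1}G\left(\log G-\frac{(r^2-1)(r+1)}{6G}\right).
\]
Since $G\ge1$, we have $\log G\ge2(G-1)/(G+1)=(r^2-1)/(G+1)$. It remains to check that $(r+1)(G+1)\le6G$. This follows from $(r+1)G\le4G$ and $r+1\le2G$.
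\end{proof}

\begin{thebibliography}{MRSS23}

\bibitem[BLR26]{BLR26} A.~Buna, S.~X.~Liu and P.~Rebeschini. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250, 2026.

\bibitem[CGB21]{CGB21} Y.~Cao, Q.~Gu and M.~Belkin. Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. \emph{NeurIPS}, 2021.

\bibitem[CL21]{CL21} N.~S.~Chatterji and P.~M.~Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. \emph{JMLR} 22, 2021. arXiv:2004.12019.

\bibitem[CL22]{CL22} N.~S.~Chatterji and P.~M.~Long. Foolish crowds support benign overfitting. \emph{JMLR} 23, 2022.

\bibitem[DZ98]{DZ98} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem[DRSY22]{DRSY22} K.~Donhauser, N.~Ruggeri, S.~Stojanovic and F.~Yang. Fast rates for noisy interpolation require rethinking the effects of inductive bias. \emph{ICML}, 2022.

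\bibitem[DT09]{DT09} D.~L.~Donoho and J.~Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.} 22, 2009.

\bibitem[Gar88]{G88} E.~Gardner. The space of interactions in neural network models. \emph{J. Phys. A} 21, 1988.

\bibitem[HK97]{HK97} M.~G.~Hahn and M.~J.~Klass. Approximation of partial sums of arbitrary i.i.d.\ random variables and the precision of the usual exponential upper bound. \emph{Ann. Probab.} 25, 1997.

\bibitem[HVZ25]{HVZ25} I.~Hashimoto, S.~Volgushev and P.~Zwiernik. Universality of benign overfitting in binary linear classification. arXiv:2501.10538, 2025.

\bibitem[HL12]{HL12} D.~P.~Helmbold and P.~M.~Long. On the necessity of irrelevant variables. \emph{JMLR} 13, 2012.

\bibitem[Kar+24]{KGM24} K.~Karhadkar, E.~George, M.~Murray, G.~Mont\'ufar and D.~Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903, 2024.

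\bibitem[MRSS23]{MRSS23} A.~Montanari, F.~Ruan, B.~Saeed and Y.~Sohn. Universality of max-margin classifiers. arXiv:2310.00176, 2023.

\bibitem[MVSS20]{MVSS20} V.~Muthukumar, K.~Vodrahalli, V.~Subramanian and A.~Sahai. Harmless interpolation of noisy data in regression. \emph{IEEE J. Sel. Areas Inf. Theory} 1, 2020.

\bibitem[TCFB25]{TCFB25} A.~Tsigler, L.~F.~O.~Chamon, S.~Frei and P.~L.~Bartlett. Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966, 2025.

\bibitem[Ver18]{V18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[WT22]{WT22} K.~Wang and C.~Thrampoulidis. Binary classification of Gaussian mixtures: abundance of support vectors, benign overfitting, and regularization. \emph{SIAM J. Math. Data Sci.} 4, 2022.

\bibitem[WTZ23]{WTZ23} K.~Wen, J.~Teng and J.~Zhang. Benign overfitting in classification: provably counter label noise with larger models. \emph{ICLR}, 2023.

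\end{thebibliography}
\end{document}
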